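# Near-Optimal Calibration of Single-Pass Quantum Sensors from the Capacity of Their Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum sensor with uncharacterized state preparation and readout must be calibrated: its response has to be learned, to error $\delta$, on every signal it may meet. We characterize the shot cost of this task for any known family of finite-dimensional signal channels. The sensor is stable, may hold an ancilla, meets the signal once per shot and returns one bounded outcome. The calibrator may replace the signal by arbitrary noiseless quantum operations with memory. The optimal cost is then $K/\delta^2$, where $\log K$ is a smoothed Rényi capacity of the family. This holds up to a constant factor in $\delta$ and a factor $\log^3(M/\delta)$, with $M$ a covering number of the family. For a Hamiltonian with integer gaps, swept over a full period, $K$ is of the order of the number of energy levels, which can be far below the number of frequencies in the response. One-axis twisting on $n$ qubits needs $\tilde\Theta(n/\delta^2)$ shots with quantum memory and $\tilde\Theta(n^2/\delta^2)$ without. For magnetometry with a certain known mixed probe and no ancilla, the gap is exponential. Our protocol is not claimed to be computationally efficient.

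---

*Introduction.* Quantum sensors can measure fields and forces with a precision that classical instruments cannot match [1]. To turn outcomes into an estimate of a parameter $\theta$, one needs the response $\mathcal R(\theta)$, the mean outcome as a function of $\theta$. On noisy hardware this function is rarely known in advance.

Huerta Alderete *et al.* [2] proposed to learn it from data. If $\theta$ is encoded by a sum of $n$ commuting involutions, the response is a trigonometric polynomial of degree $n$. A sweep over $2n+1$ known fields then finds it to uniform error $\delta$ with $\mathcal O(n\log^3 n/\delta^2)$ shots. Ijaz *et al.* [3] later found that characterizing a stable sensor beforehand gave the best precision among the strategies they compared. The cost of calibration is therefore a basic resource in sensing.

For other signals, interpolation becomes expensive. One-axis twisting has order $n^2$ terms, and its responses can have degree of order $n^2$. Independent fields on $n$ qubits give $3^n$ frequencies. Noncommuting or dissipative signals need not give finitely many. Moreover, a sweep is only one way to calibrate, since the sensor could be driven by a quantum system instead of a classical field.

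Several earlier results bear on this problem. Detectors can be characterized with entangled inputs [4], or through their responses to known states [5]. Learning a measurement on average over its inputs takes a number of samples linear in the dimension [6]. Fisher information governs several learning tasks at sufficiently high precision [7, 8]. Finally, shadow tomography of states [9] has recently been achieved at a polylogarithmic, dimension-free cost [10, 11], and we use it as a subroutine. We know of no characterization of uniform calibration for a general signal family.

Here we give one for finite-dimensional single-pass sensors, up to logarithmic factors and a constant factor in the accuracy. The cost is governed by how many signals a single shot can tell apart. The lower bound holds against adaptive calibrators with unlimited quantum memory. The upper bound uses such a memory, and needs no knowledge of the probe or the readout.

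*Results.* A *signal family* is a known set $\{\mathcal S_\theta\}_{\theta\in\Theta}$ of channels from a system $A$ to a system $B$, both finite-dimensional. A *sensor* is an unknown state $\xi$ on $RA$, with $R$ a private ancilla, and an unknown observable $O$ on $RB$ with $\|O\|\le1$. Its response is

$$\mathcal R(\theta)=\mathrm{Tr}\big[O\,(\mathrm{id}\otimes\mathcal S_\theta)(\xi)\big]. \tag{1}$$

Each shot uses a fresh copy of $\xi$ and returns $y=\pm1$ with effects $(I+yO)/2$. Any outcome in $[-1,1]$ can be rounded at random to this form. We assume that the probe $\xi_A$ lies in a known convex set $\mathcal P$. By default $\mathcal P$ contains all states, and unknown $\theta$-independent noise before or after the signal is absorbed into $\xi$ and $O$.

A *calibrator* takes the place of the signal. In each shot it receives $A$, returns $B$ and learns $y$. It may perform any quantum operations, and shots may overlap in time as long as they are read out in a fixed order. Let $N(\delta)$ be the least number of shots with which it can output $\widetilde{\mathcal R}$ satisfying

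$$\sup_\theta|\widetilde{\mathcal R}(\theta)-\mathcal R(\theta)|\le\delta$$

with probability at least $2/3$, for every sensor. Let $N_{\rm cl}(\delta)$ be the same quantity when shots do not overlap and only classical data are kept between them. This second class contains all field sweeps, including adaptive ones. Throughout, $0<\delta\le1/80$.

For $\rho\in\mathcal P$, let $\psi$ be a purification with $\dim R=\operatorname{rank}\rho$, and put $\rho_\theta=(\mathrm{id}\otimes\mathcal S_\theta)(\psi)$. Define

$$K_\epsilon=\sup_{\rho\in\mathcal P}\ \inf_{\sigma}\ \sup_{\theta}\ \min_{\|X-\rho_\theta\|_1\le\epsilon}\mathrm{Tr}[X\sigma^{-1}X]. \tag{2}$$

Here $X$ is Hermitian, and $\sigma$ ranges over full-rank states on $RB$ with $\sigma_R=\psi_R$. Thus $\log K_\epsilon$ is a smoothed capacity for the Petz–Rényi divergence of order two.

**Theorem 1.** *Consider any finite-dimensional signal family and any convex $\mathcal P$. Suppose that $M$ of the signals form a $\delta/20$-net of the family in diamond norm. Then, for a universal constant $c_0$,*

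$$10^{-4}\,\frac{K_{20\delta}}{\delta^2}\ \le\ N(\delta)\ \le\ c_0\,\frac{K_{\delta/20}}{\delta^2}\,\log^3\frac M\delta. \tag{3}$$

No Hilbert-space dimension appears explicitly in Eq. (3). The signals may be dissipative, noncommuting or multiparameter. All proofs are in the Supplemental Material (SM).

The protocol couples the probe to a meter and stores the meter. For each $\theta$ there is a meter observable whose correlation with $y$ estimates $\mathcal R(\theta)$. These observables need not commute, so they are read collectively. The main difficulty is that the right coupling depends on the unknown probe, and couplings fixed in advance can cost exponentially more (SM Sec. II C). We therefore design the coupling for the posterior mean probe and test which estimates can be trusted. Each round settles a constant fraction of the remaining signals on average.

The quantity $K_\epsilon$ has an operational meaning. Suppose a signal is drawn uniformly from a list of length $m$, with repetitions allowed, and is applied once. Let $m(p)$ be the largest $m$ for which some list, some probe in $\mathcal P$ with its ancilla, and some measurement identify the entry with probability at least $p$. Then $\log m(p)$ is a one-shot form of the quantum reading capacity [12].

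**Theorem 2.** *In the setting of Theorem 1, for $0<\epsilon<p\le1$,*

$$(p-\epsilon)^2\,m(p)\le K_\epsilon\le m(\epsilon^2/8). \tag{4}$$

*Hence $N(\delta)\in\Omega\big(m(1/2)/\delta^2\big)$ and $N(\delta)\in\mathcal O\big(m(\delta^2/3200)\log^3(M/\delta)/\delta^2\big)$.*

For arrays, the two bounds give the same exponent.

**Corollary 1.** *Let each of $n$ sites receive its own signal from a fixed finite family. Let $\mathcal P=\{\rho^{\otimes n}\}$, with an arbitrary joint readout. For fixed $\delta$, $N(\delta)=2^{n\chi+o(n)}$, where $\chi$ is the Holevo capacity of the single-site map $\theta\mapsto\rho_\theta$.*

We next consider periodic unitary signals,

$$U_\theta=\sum_{a=1}^De^{-i\theta\cdot E_a}P_a,\qquad\theta\in[0,2\pi]^d. \tag{5}$$

The levels $E_a\in\mathbb Z^d$ are distinct, and the $P_a$ are nonzero orthogonal projectors summing to $I$. Up to a global phase, this covers every encoding by commuting involutions, with any number of terms.

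**Corollary 2.** *For the family (5) with unrestricted probes, $N(\delta)\in\Omega(D/\delta^2)$ and $N(\delta)\in\mathcal O(D\log^3(M/\delta)/\delta^2)$. The lower bound already holds for sensors without an ancilla.*

The frequencies of the response are the gaps $E_a-E_b$, and there can be about $D^2$ of them. Without quantum memory, a large number of distinct gaps can make calibration much more expensive. Let $\mu$ be the least integer such that at least half of the $D^2$ ordered pairs $(a,b)$ have a gap shared by at most $\mu$ ordered pairs.

**Theorem 3.**

*(i) For the family (5) with unrestricted probes, $N_{\rm cl}(\delta)\in\Omega\big(D^2/(\mu\delta^2)\big)$, even for sensors without an ancilla.*

*(ii) Let $U_\theta=e^{-i\theta\sum_jZ_j/2}$ on $n$ qubits, with $3\mid n$ and $\theta\in[0,2\pi]$. There is a mixed probe such that, for sensors with this known probe and no ancilla, $N(\delta)\in\mathcal O(\log^3(n/\delta)/\delta^2)$ and $N_{\rm cl}(\delta)\in\Omega(n/\delta^2)$.*

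*Examples.* The table lists the consequences for $n$ qubits. Each parameter ranges over a full period, and tildes hide powers of $\log(M/\delta)$.

| Signal | $N(\delta)$ | $N_{\rm cl}(\delta)$ |
|---|---|---|
| Uniform field $\sum_jZ_j$ | $\tilde\Theta(n/\delta^2)$ | $\tilde\Theta(n/\delta^2)$ |
| One-axis twisting $\sum_{j<k}X_jX_k$ | $\tilde\Theta(n/\delta^2)$ | $\tilde\Theta(n^2/\delta^2)$ |
| Local fields $\sum_j\theta_jZ_j$ | $\tilde\Theta(2^n/\delta^2)$ | $\Omega(2^{3n/2}/\delta^2)$ |
| Uniform field, sensors of Theorem 3(ii) | $\tilde{\mathcal O}(1/\delta^2)$ | $\tilde\Theta(n/\delta^2)$ |

The first row shows that, for magnetometry with an unknown probe, the sweep of Ref. [2] is optimal up to logarithms among all quantum calibrators. The second shows that every sweep is quadratically suboptimal, in the worst case over sensors, for the twisting Hamiltonian studied in that work.

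Two further examples lie outside Eq. (5), and both allow arbitrary probes.

- If the local fields come with independent phase flips of probability $p$, then $N(\delta)=2^{n(1-h(p))+o(n)}$ at fixed $\delta$, where $h$ is the binary entropy.
- Let $U_\theta=\exp(-\frac i2\sum_{j=1}^d\theta_jh_j)$, where the $h_j$ are Hermitian involutions that need not commute, and $|\theta_j|\le b_j$. With $b=\sum_jb_j$, one has $N(\delta)\in\mathcal O\big(e^bd^3\log^3((1+b)/\delta)/\delta^2\big)$ for any number of qubits.

*Conclusions.* For finite-dimensional single-pass sensors and a noiseless quantum calibrator, the capacity of the signal family fixes the cost of learning the response, within the factors of Eq. (3). The Fourier spectrum of the response can greatly overstate this cost, and in our examples quantum memory is needed to obtain the saving.

Three questions remain open. Our protocol relies on a minimax argument and on collective measurements, and we do not know when it can be made efficient. We do not know the optimal power of the logarithm. Finally, Theorem 1 does not cover sensors that pass through the signal several times with intermediate control.

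---

# Supplemental Material

Section I collects two elementary inequalities. Sections II and III prove Theorems 1 and 2, and Section IV proves the corollaries. Section V proves Theorem 3, and Section VI works out the examples.

## I. Framework

Call a state $\sigma$ on $RB$ *admissible* if $\sigma_R=\psi_R$. The state $\sigma_0=\psi_R\otimes I/\dim B$ is admissible and has full rank.

For Hermitian $X,F$ and a state $\sigma>0$, the Cauchy–Schwarz inequality gives

$$(\mathrm{Tr}\,XF)^2\le\mathrm{Tr}[X\sigma^{-1}X]\ \mathrm{Tr}[\sigma F^2]. \tag{S1}$$

Taking $F=I$ shows that $K_\epsilon\ge(1-\epsilon)^2$ for $\epsilon\le1$. Next, $0\le X\le\Gamma\sigma$ implies $X^{1/2}\sigma^{-1}X^{1/2}\le\Gamma I$. Hence

$$0\le X\le\Gamma\sigma\ \text{ and }\ \mathrm{Tr}X\le1\quad\Longrightarrow\quad\mathrm{Tr}[X\sigma^{-1}X]\le\Gamma. \tag{S2}$$

When using (S2) to bound $K_\epsilon$ we may take $\sigma$ singular, because mixing in a little of $\sigma_0$ changes $\Gamma$ arbitrarily little. Since $\rho_\theta\le(\dim B)^2\sigma_0$, both $K_\epsilon$ and $m(p)$ are finite.

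The optimization over $\sigma$ is a quantum analogue of optimal experimental design [13]. Its duality with two-point testing follows the pattern of Ref. [14].

## II. Proof of Theorem 1

### A. Lower bound

For a state $\sigma>0$ and Hermitian $O$, define

$$\|O\|_*=\max\{\mathrm{Tr}\,OX:\ X=X^\dagger,\ \mathrm{Tr}[X\sigma^{-1}X]\le1\}.$$

We need two lemmas. The first splits an observable while controlling two norms at once.

**Lemma 1.** *If $\|O\|\le1$ and $\|O\|_*\le s$, then $O=C_0+C_0^\dagger$ for an operator with $\|C_0\|\le2$ and $\mathrm{Tr}[\sigma C_0^\dagger C_0]\le\frac{25}{16}s^2$.*

*Proof.* Put $\sigma'=\sigma^{1/2}(I+O)\sigma^{1/2}$ and

$$T=\sigma^{-1/2}(\sigma^{1/2}\sigma'\sigma^{1/2})^{1/2}\sigma^{-1/2}.$$

Then $T\ge0$ and $T\sigma T=\sigma'$. Let $u^2=\mathrm{Tr}[\sigma(T-I)^2]$. The operator $X=\sigma^{1/2}(T-I)\sigma^{1/2}$ has $\mathrm{Tr}[X\sigma^{-1}X]=u^2$. Therefore

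$$su\ge\mathrm{Tr}\,OX=\mathrm{Tr}[(T-I)(T\sigma T-\sigma)]=\mathrm{Tr}[\sigma(T-I)^2(T+I)]\ge u^2,$$

so $u\le s$.

The operator $L=\sigma^{1/2}T\sigma^{-1/2}$ satisfies $L^\dagger L=I+O$, so $\|L\|\le\sqrt2$. It also satisfies $\|(L-I)\sigma^{1/2}\|_2=u$. Set

$$C_0=\tfrac12(I+L^\dagger)(L-I)=\tfrac12(O+L-L^\dagger).$$

The second form gives $C_0+C_0^\dagger=O$ and $\|C_0\|\le\frac12+\sqrt2<2$. The first gives $\|C_0\sigma^{1/2}\|_2\le\frac{1+\sqrt2}2u\le\frac54s$. ∎

The second lemma bounds the distinguishability of two sensors using only the states seen by one of them. It combines the freedom to choose a dilation [15] with the error-free branch argument of Ref. [16]. A related one-sided dilation appears in Ref. [17].

**Lemma 2.** *Let $\|C\|\le1/4$. Consider the sensors $(\psi,0)$ and $(\psi,C+C^\dagger)$, and any $N$-shot calibrator. Let $\sigma_t$ be the state on $RB$ entering the $t$-th readout when the first sensor is used. If the calibrator identifies each sensor with probability at least $2/3$, then*

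$$\sum_{t=1}^N\mathrm{Tr}[\sigma_tC^\dagger C]\ge\frac1{432}.$$

*Proof.* Define

$$Q=I-C^\dagger C,\qquad L_y=\frac{Q+yQ^{-1}C}{\sqrt2},\qquad\Lambda=I-Q^2-C^\dagger Q^{-2}C.$$

Since $\|C\|\le1/4$,

$$\Lambda\ge\Big(2-\tfrac1{16}-\big(\tfrac{16}{15}\big)^2\Big)C^\dagger C\ge\tfrac34C^\dagger C.$$

Direct multiplication gives $L_y^\dagger L_y+\Lambda/2=(I+y(C+C^\dagger))/2$. The two readouts are thus implemented by the isometries

$$W_0=\sum_y|y,y,0\rangle\otimes\frac I{\sqrt2},\qquad W_1=\sum_y\Big(|y,y,0\rangle\otimes L_y+|y,y,1\rangle\otimes\sqrt{\Lambda/2}\Big).$$

The calibrator receives the first copy of $y$. All other outputs are never touched again. Let $W_1'$ be the part of $W_1$ whose third register, the flag, is $0$. Then $W_0^\dagger W_1'=Q$ and $W_1'^\dagger W_1'=I-\Lambda$.

Purify the calibrator. Let $\alpha_t$ be the global vector just before readout $t$ when all readouts use $W_0$. Let $\beta_t$ be the corresponding subnormalized vector when they use $W_1'$. The index $N+1$ denotes the final vectors. Between readouts both undergo the same isometry, so

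$$\langle\alpha_{t+1}|\beta_{t+1}\rangle=\langle\alpha_t|\beta_t\rangle-\langle C\alpha_t|C\beta_t\rangle,\qquad\|\beta_{t+1}\|^2\le\|\beta_t\|^2-\tfrac34\|C\beta_t\|^2.$$

Here $\alpha_1=\beta_1$ is a unit vector. The second relation gives $\sum_t\|C\beta_t\|^2\le4/3$. The first then gives, by Cauchy–Schwarz,

$$|1-\langle\alpha_{N+1}|\beta_{N+1}\rangle|^2\le\tfrac43\sum_t\mathrm{Tr}[\sigma_tC^\dagger C].$$

Every flag in $\alpha_{N+1}$ is $0$, so $\langle\alpha_{N+1}|\beta_{N+1}\rangle$ equals the overlap of the two actual final states. Their trace distance is at least $1/3$, so this overlap has modulus at most $\sqrt{8/9}<17/18$. The claim follows from $\frac34\cdot18^{-2}=\frac1{432}$. ∎

*Proof of the lower bound in Eq. (3).* Put $\epsilon=20\delta$ and fix $0<K<K_\epsilon$. Choose $\rho\in\mathcal P$ for which the infimum in Eq. (2) exceeds $K$.

Run a successful $N$-shot calibrator on the sensor $(\psi,0)$. Each $\sigma_t$ is admissible, because the ancilla of shot $t$ is untouched until its readout. Hence

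$$\sigma=\tfrac12\sigma_0+\tfrac1{2N}\sum_t\sigma_t$$

is admissible and has full rank. By the choice of $\rho$, some $\rho_\theta$ lies outside the compact convex set of Hermitian operators

$$\{X+\Delta:\ \mathrm{Tr}[X\sigma^{-1}X]\le K,\ \|\Delta\|_1\le\epsilon\}.$$

A separating hyperplane gives a Hermitian $O$ with

$$\mathrm{Tr}\,O\rho_\theta>\sqrt K\,\|O\|_*+\epsilon\|O\|.$$

Rescale it so that $\mathrm{Tr}\,O\rho_\theta=\epsilon$. Then $\|O\|\le1$ and $\|O\|_*\le\epsilon/\sqrt K$.

Take $C_0$ from Lemma 1 and put $C=C_0/8$. The sensor $(\psi,C+C^\dagger)$ has response $\epsilon/8>2\delta$ at $\theta$, so the calibrator distinguishes it from $(\psi,0)$. Lemma 2 gives

$$\frac1{432}\le2N\,\mathrm{Tr}[\sigma C^\dagger C]\le\frac{25}{512}\cdot\frac{400\,\delta^2N}K.$$

Thus $N\ge10^{-4}K/\delta^2$. Let $K$ tend to $K_\epsilon$. ∎

### B. Upper bound

We use the following result.

**Lemma 3** (Ref. [10], Theorem 1.2). *Let $s\ge2$ known effects act on a finite-dimensional space. A measurement on $\mathcal O(\varepsilon^{-2}\log s\,\log(s/\gamma))$ copies of an unknown state estimates all $s$ probabilities to within $\varepsilon$, except with probability $\gamma$. The bound does not depend on the dimension.*

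Put $\eta=\delta/20$ and $K=2K_\eta$, so that $K\ge1$. The next lemma builds a meter for a guessed probe $\bar\rho$, and bounds its performance on other probes.

**Lemma 4.** *Let $\bar\rho\in\mathcal P$. There are an isometry $V:\operatorname{supp}\bar\rho\to BE$, observables $Y_\theta$ on $E$, and operators $G_\theta\ge0$ on $\operatorname{supp}\bar\rho$ with $\mathrm{Tr}\,\bar\rho G_\theta\le2$, with the following property. Take any sensor whose probe $\rho=\xi_A$ is supported in $\operatorname{supp}\bar\rho$, whether or not $\rho\in\mathcal P$. Apply $V$, return $B$, and let $z_\theta$ be $y$ times the result of measuring $Y_\theta$. Then*

$$|\mathbb Ez_\theta-\mathcal R(\theta)|\le\eta\,\mathrm{Tr}\,\rho G_\theta,\qquad\mathbb Ez_\theta^2\le K\,\mathrm{Tr}\,\rho G_\theta.$$

*Proof.* Let $\psi$ and $\rho_\theta$ be defined from $\bar\rho$. By Eq. (2), there are an admissible $\sigma>0$ and Hermitian $X_\theta$ with $\|X_\theta-\rho_\theta\|_1\le\eta$ and $\mathrm{Tr}[X_\theta\sigma^{-1}X_\theta]\le K$.

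Take $E\cong RB$ and $|\sigma\rangle=(\sigma^{1/2}\otimes I)\sum_i|i,i\rangle$. Both $|\sigma\rangle$ and $|\psi\rangle$ purify $\psi_R$, so $|\sigma\rangle=(I\otimes V)|\psi\rangle$ for an isometry $V$. Define

$$Y_\theta=(\sigma^{-1/2}X_\theta\sigma^{-1/2})^T,\qquad\Phi_\theta(\cdot)=\mathrm{Tr}_E[Y_\theta V(\cdot)V^\dagger].$$

Then $(\mathrm{id}\otimes\Phi_\theta)(\psi)=X_\theta$ and $\mathrm{Tr}[\bar\rho V^\dagger Y_\theta^2V]=\mathrm{Tr}[X_\theta\sigma^{-1}X_\theta]\le K$. For the given sensor,

$$\mathbb Ez_\theta=\mathrm{Tr}[O(\mathrm{id}\otimes\Phi_\theta)(\xi)],\qquad\mathbb Ez_\theta^2=\mathrm{Tr}[\rho V^\dagger Y_\theta^2V].$$

Split $\rho_\theta-X_\theta=\Delta_+-\Delta_-$ into its positive and negative parts. The vector $\psi$ has full Schmidt rank on $R\otimes\operatorname{supp}\bar\rho$. By the Choi isomorphism, there are completely positive maps $\Psi_\pm$ with $(\mathrm{id}\otimes\Psi_\pm)(\psi)=\Delta_\pm$, and $\mathcal S_\theta-\Phi_\theta=\Psi_+-\Psi_-$ on this support.

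Put $W_\theta=\Psi_+^\dagger(I)+\Psi_-^\dagger(I)$. The bias of $z_\theta$ is at most $\mathrm{Tr}\,\rho W_\theta$, while $\mathrm{Tr}\,\bar\rho W_\theta=\|\rho_\theta-X_\theta\|_1\le\eta$. The choice

$$G_\theta=W_\theta/\eta+V^\dagger Y_\theta^2V/K$$

has all the required properties. ∎

The norm of $G_\theta$ is uncontrolled, so we cannot simply estimate $\mathrm{Tr}\,\rho G_\theta$. We test a bounded function of $G_\theta$ instead. Define

$$k=\Big\lceil\frac{120K}{\eta^2}\Big\rceil,\qquad\ell=100k,\qquad F_\theta=\Big(I+\frac{G_\theta}{16\ell}\Big)^{-1/2},\qquad p_\theta=(\mathrm{Tr}\,\rho F_\theta^2)^\ell.$$

Let $\bar z_\theta$ be the mean of $k$ independent copies of $z_\theta$.

**Lemma 5.** *In the setting of Lemma 4:*

*(a) If $\mathrm{Tr}\,\rho G_\theta\le4$, then $p_\theta\ge3/4$.*

*(b) If $p_\theta\ge1/2$, then $|\bar z_\theta-\mathcal R(\theta)|\le14\eta$ with probability at least $4/5$.*

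*Proof.* Drop the index $\theta$ and put $q=1-\mathrm{Tr}\,\rho F^2$. We have

$$I-F^2=\frac{FGF}{16\ell}\le\frac G{16\ell}.$$

In case (a) this gives $q\le1/(4\ell)$, so $p\ge1-\ell q\ge3/4$.

In case (b), $q\le(\ln2)/\ell$. Enlarge $R$ so that $\xi$ is pure. Consider the auxiliary sensor with the same $O$ and the state $|\xi'\rangle=F|\xi\rangle/\sqrt{1-q}$. Its probe $\rho'$ satisfies

$$\mathrm{Tr}\,\rho'G=\frac{16\ell q}{1-q}\le12.$$

By Lemma 4 and Chebyshev's inequality, its sample mean is within $13\eta$ of its own response with probability at least $9/10$.

Since $F\ge F^2$, we have $|\langle\xi|\xi'\rangle|^2\ge1-q$. The responses of the two sensors therefore differ by at most $2\sqrt q\le\eta$. Their $k$-shot statistics differ in total variation by at most $\sqrt{kq}\le1/10$. This proves (b). ∎

*Proof of the upper bound in Eq. (3).* Let $\Theta_0$ be the net of $M$ signals. As in Ref. [10], we first treat a prior and then remove it by minimax. So suppose that the sensor is drawn from a known distribution on a finite set of sensors with probes in $\mathcal P$.

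The protocol has $r=\lceil\log_{3/2}(10M)\rceil$ rounds, and keeps only classical records from one round to the next. Each round proceeds as follows.

1. Let $\bar\rho$ be the posterior mean of the probe. It lies in $\mathcal P$ by convexity, and its support almost surely contains that of the true probe. Take $V,Y_\theta,G_\theta$ from Lemma 4, and extend the operations arbitrarily off this support.
2. Prepare copies of a *block*. A block consists of $k$ shots with $V$, from which $y$ and $E$ are stored, and $\ell$ shots in which $A$ is stored and a dummy state is returned. Given the sensor, the blocks are independent copies of one state.
3. For $\theta\in\Theta_0$ and $t\in\eta\mathbb Z\cap[-2,2]$, the numbers $p_\theta$ and $\Pr[\bar z_\theta\ge t]$ are probabilities of known effects on a block. Use Lemma 3 to estimate all of them to within $1/8$, with failure probability $1/(10r)$.
4. If $\theta$ is not yet settled and the estimate of $p_\theta$ is at least $5/8$, declare it settled. Set $\widetilde{\mathcal R}(\theta)$ to the largest $t$ whose estimated probability is at least $1/2$, or to $0$ if there is none.

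*Cost.* There are $\mathcal O(M/\delta)$ effects, so a round uses $\mathcal O(\log^2(M/\delta))$ blocks of $101k$ shots each. The total is $N_0\in\mathcal O(K\log^3(M/\delta)/\delta^2)$. It does not depend on the prior or on the finite set.

*Settled values are accurate.* With probability at least $9/10$, step 3 succeeds in every round. In that event, a signal is settled only when $p_\theta\ge1/2$. By Lemma 5(b), every $t\le\mathcal R(\theta)-14\eta$ then has an estimate above $1/2$, and every $t>\mathcal R(\theta)+14\eta$ has an estimate below $1/2$. The error is thus at most $15\eta$.

*All signals are settled.* Fix $\theta$ and condition on the records of the earlier rounds. These determine $G_\theta$ and whether $\theta$ is settled. The conditional mean of $\mathrm{Tr}\,\rho G_\theta$ is $\mathrm{Tr}\,\bar\rho G_\theta\le2$. By Markov's inequality and Lemma 5(a), $p_\theta\ge3/4$ with conditional probability at least $1/2$.

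An unsettled signal therefore survives the round with probability at most $1/2+1/(10r)<2/3$. The probability that any signal survives all rounds is at most $M(2/3)^r\le1/10$. For every prior, the protocol thus achieves error $15\eta$ on $\Theta_0$ with average failure probability at most $1/5$.

*Removing the prior.* On a fixed finite set of sensors, the vectors of failure probabilities of $N_0$-shot calibrators form a convex set. If it contained no vector with all entries at most $1/4$, a separating hyperplane would give a prior on which every calibrator fails with probability at least $1/4$. This contradicts the previous paragraph. Hence one calibrator fails with probability at most $1/4$ on each sensor in the set.

*Removing finiteness.* Every sensor is equivalent to one with pure $\xi$ and $\dim R=\dim A$, by purifying $\xi$ and compressing $O$. These pairs form a bounded subset of a finite-dimensional space. Those with probes in $\mathcal P$ therefore have a finite $\gamma$-net for every $\gamma>0$.

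Replacing a sensor by its net point changes its response by $\mathcal O(\gamma)$. Replacing it one shot at a time shows that the output distribution of any $N_0$-shot calibrator changes by $\mathcal O(N_0\gamma)$. For small $\gamma$, we obtain error $16\eta$ on $\Theta_0$ with probability at least $2/3$, for every sensor.

Finally, give each $\theta\in\Theta$ the value at its nearest point of $\Theta_0$. The error is at most $17\eta\le\delta$. ∎

### C. Why the coupling must be adapted

Let $A=\mathbb C^d$. For large $d$, choose $M=e^{\Theta(\eta^2d)}$ pure states $\phi_1,\dots,\phi_M$ whose pairwise overlaps have modulus at most $\eta/4$. The signal $\mathcal S_\theta$ measures $\{\phi_\theta,I-\phi_\theta\}$ and outputs $|\theta\rangle$ or $|0\rangle$, respectively.

Suppose $s$ signals have $\mathrm{Tr}\,\rho\phi_\theta\ge\eta/2$. Bounding the norm of their Gram matrix gives $s\eta/2\le1+s\eta/4$, so $s\le4/\eta$. Every other $\rho_\theta$ is within $\eta$ of $\psi_R\otimes|0\rangle\langle0|$. Taking $\sigma$ to be the uniform mixture of these $s+1$ states gives $K_\eta\le1+4/\eta$. Hence $N(\delta)$ is polynomial in $d$ and $1/\delta$.

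Now let each shot $t$ apply a channel $\mathcal N_t$ from $A$ to $B$ that is fixed in advance, with any final measurement of the environments. The sensors $(\phi_\theta,\pm|\theta\rangle\langle\theta|)$ have responses $\pm1$ at $\theta$. They behave differently only when $B$ is found in $|\theta\rangle$. In shot $t$ this has probability at most $\langle\theta|\mathcal N_t(I)|\theta\rangle$, whose average over $\theta$ is at most $d/M$. Such a calibrator needs at least $M/(3d)$ shots.

## III. Proof of Theorem 2

We use the following coding bound.

**Lemma 6** (Ref. [18], Theorem 1). *Let $\pi$ be a finitely supported distribution on states $\rho_\theta$, with mean $\rho_\pi$, and let $\Gamma$ be a positive integer. There is a list of $\Gamma+1$ of these states, repetitions allowed, that can be identified with average success probability at least $\sum_\theta\pi_\theta\mathrm{Tr}(\rho_\theta-\Gamma\rho_\pi)_+$.*

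*Proof of Theorem 2.* Suppose a measurement $\{\Pi_i\}$ identifies $m$ signals with average success probability at least $p$. We may take the input to be the purification $\psi$ of the probe. For $K>K_\epsilon$, choose $\sigma$ and $X_i$ as in Eq. (2). By (S1), $\Pi_i^2\le\Pi_i$ and concavity,

$$p-\epsilon\le\frac1m\sum_i\mathrm{Tr}\,X_i\Pi_i\le\frac1m\sum_i\sqrt{K\,\mathrm{Tr}\,\sigma\Pi_i}\le\sqrt{K/m}.$$

This proves the first inequality in Eq. (4).

For the second, put $p=\epsilon^2/8$ and $\Gamma=m(p)$, and fix $\rho\in\mathcal P$. No list of length $\Gamma+1$ reaches success probability $p$. Every $\rho_\pi$ is admissible, so Lemma 6 gives, for every $\pi$,

$$\min_{\sigma\ \rm admissible}\ \sum_\theta\pi_\theta\mathrm{Tr}(\rho_\theta-\Gamma\sigma)_+\le p.$$

This expression is linear in $\pi$, and is convex and continuous in $\sigma$ on a compact convex set. By the minimax theorem, one admissible $\sigma$ satisfies

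$$\rho_\theta\le\Gamma\sigma+\Delta_\theta,\qquad\Delta_\theta\ge0,\qquad\mathrm{Tr}\,\Delta_\theta\le p$$

for all $\theta$. We may take $\sigma>0$ at an arbitrarily small cost in $\Gamma$.

We now use the smoothing construction of Ref. [19]. Put $S=\Gamma\sigma$, $J=S^{1/2}(S+\Delta_\theta)^{-1/2}$ and $X=J\rho_\theta J^\dagger$. Then $\|J\|\le1$, $0\le X\le\Gamma\sigma$ and $\mathrm{Tr}X\le1$. With $\bar J=(J+J^\dagger)/2\le I$,

$$\mathrm{Tr}[(I-\bar J)\rho_\theta]\le\mathrm{Tr}(S+\Delta_\theta)-\mathrm{Tr}[S^{1/2}(S+\Delta_\theta)^{1/2}]\le p.$$

Hence $\|(I-J)\rho_\theta^{1/2}\|_2^2\le2p$, and $\|X-\rho_\theta\|_1\le2\sqrt{2p}=\epsilon$. By (S2), $K_\epsilon\le m(p)$.

The bounds on $N(\delta)$ follow from Theorem 1, using $20\delta\le1/4$. ∎

## IV. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Here $m(p)$ is the largest size of a code with average success probability at least $p$ for $n$ uses of the classical-quantum channel $\theta\mapsto\rho_\theta$. The coding theorem [20] and its strong converse [21] state that this size is $2^{n\chi+o(n)}$ for every fixed $p\in(0,1)$. Since $\log M\in\mathcal O(n)$, Theorem 2 gives the claim. ∎

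*Proof of Corollary 2.* For any probe, $\sigma=\sum_aP_a\psi P_a$ is admissible. The pinching inequality gives $\rho_\theta\le D\sigma$, so $K_0\le D$ by (S2).

For the lower bound, choose a unit vector $|a\rangle$ in the range of each $P_a$, and use the pure probe $D^{-1/2}\sum_a|a\rangle$. The average of $\rho_\theta$ over $\theta$ is $D^{-1}\sum_a|a\rangle\langle a|$. Every $\sigma$ therefore has $\mathrm{Tr}\,\sigma\rho_\theta\le1/D$ for some $\theta$. Taking $F=\rho_\theta$ in (S1) gives $K_\epsilon\ge(1-\epsilon)^2D$.

Now apply Theorem 1. This probe is pure, so the sensors in the lower bound need no ancilla. ∎

## V. Proof of Theorem 3

The following lemma uses the one-against-many method familiar from memory separations for states [22].

**Lemma 7.** *Fix a probe without an ancilla. Let $O_j$ be a random observable on $B$ with $\|O_j\|\le1$, whose response is always at least $1/2$ on some signal. Suppose $\mathbb E_j\langle\phi|O_j|\phi\rangle^2\le v$ for every unit vector $\phi$. Then $N_{\rm cl}(\delta)\ge2/(225\,v\delta^2)$.*

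*Proof.* The calibrator must distinguish the observable $0$ from $5\delta O_j$, for every $j$. By Pinsker's inequality, the relative entropy between the two transcript distributions is at least $2/9$.

Given the earlier records, one shot yields $y$ and a further classical outcome $x$, which may be measured after $y$ is known. Their joint probability has the form $\mathrm{Tr}[\omega_{yx}(I+yO)]/2$. Here $\omega_{yx}\ge0$, and $\sum_x\omega_{yx}$ is a state independent of $y$.

The likelihood ratio of $5\delta O_j$ to $0$ is $1+w$, where $w=5\delta y\,\mathrm{Tr}[O_j\omega_{yx}]/\mathrm{Tr}\,\omega_{yx}$. Under the observable $0$, $w$ has mean zero. Since $|w|\le1/2$, we have $-\ln(1+w)\le-w+w^2$.

By convexity, the hypothesis extends to mixed states, so $\mathbb E_jw^2\le25\delta^2v$. The transcript distribution under $0$ does not depend on $j$. The chain rule, averaged over $j$, thus gives $2/9\le25\delta^2vN$. ∎

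*Proof of Theorem 3(i).* Use the probe $D^{-1/2}\sum_a|a\rangle$. Let $\mathcal G$ be the set of ordered pairs whose gap is shared by at most $\mu$ ordered pairs. For uniformly random $\theta$, put

$$O_\theta=\frac1D\sum_{(a,b)\in\mathcal G}e^{-i\theta\cdot(E_a-E_b)}|a\rangle\langle b|.$$

This operator is Hermitian. Its absolute row sums are at most $1$, so $\|O_\theta\|\le1$. Its response at $\theta$ is $|\mathcal G|/D^2\ge1/2$. By Parseval's identity and Cauchy–Schwarz,

$$\mathbb E_\theta\langle\phi|O_\theta|\phi\rangle^2=\frac1{D^2}\sum_s\Big|\sum_{(a,b)\in\mathcal G:\ E_a-E_b=s}\bar\phi_a\phi_b\Big|^2\le\frac\mu{D^2}.$$

Lemma 7 completes the proof. ∎

*Proof of Theorem 3(ii).* Put $\nu=n/3$. On the Fock space of $\nu$ fermionic modes, the operators $\gamma_j=c_j+c_j^\dagger$, $j\in\mathbb Z_\nu$, are traceless, mutually anticommuting involutions. The second quantization $T$ of the cyclic shift of the modes satisfies $T^\nu=I$ and $T\gamma_jT^\dagger=\gamma_{j+1}$.

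Label an orthonormal eigenbasis of $T$ by $x\in\{0,1\}^\nu$. Suppose the vector $x$ has eigenvalue $e^{2\pi ia/\nu}$ with $0\le a<\nu$. Map it to the $n$-qubit basis state $|x,\bar x,1^a0^{\nu-a}\rangle$, where $\bar x$ is the bitwise complement. This state has Hamming weight $\nu+a$.

Let $\Pi$ project onto the image of this embedding, and extend the $\gamma_j$ by zero outside it. Every $U_\theta$ commutes with $\Pi$. On the image, $U_{2\pi/\nu}$ equals $T$ up to a global phase. Choose the probe

$$\rho=2^{-\nu}(\Pi+\gamma_0).$$

The probe is known and the sensor holds no ancilla. We may therefore regard the signals as preparations of the states $U_\theta\rho U_\theta^\dagger$, with trivial input. These states are all at most $2\cdot2^{-\nu}\Pi$, so $K_0\le2$. As $M\in\mathcal O(n/\delta)$, Theorem 1 gives the bound on $N(\delta)$.

The observable $\gamma_j$ has response $1$ at $\theta=2\pi j/\nu$. Anticommutation gives $\|\sum_jt_j\gamma_j\|=\|t\|_2$ for real $t$, so $\sum_j\langle\phi|\gamma_j|\phi\rangle^2\le1$. Lemma 7 applies with $j$ uniform and $v=1/\nu$. ∎

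## VI. Details of the examples

The upper bounds on $N_{\rm cl}$ in the table come from the interpolation scheme of Ref. [2], applied at the actual degree of the response.

*Uniform field.* Here $D=n+1$ and $M\in\mathcal O(n/\delta)$. Apply Corollary 2 and $N_{\rm cl}\ge N$.

*One-axis twisting.* Write $H=\sum_{j<k}X_jX_k=\frac12[(\sum_jX_j)^2-n]$, and let $\kappa=n\bmod2$. Up to a constant, the levels of $H/2$ are $E_a=a(a+\kappa)$ for $0\le a\le\lfloor n/2\rfloor$. Thus $D=\lfloor n/2\rfloor+1$, the degree is $\mathcal O(n^2)$, and $M\in\mathcal O(n^2/\delta)$.

The gaps factor as $(a-b)(a+b+\kappa)$. The number of quadruples with $E_a-E_b=E_{a'}-E_{b'}$ is therefore at most $D^2$ plus twice the number of solutions of $uv=u'v'$ in $\{1,\dots,2D\}$. Each solution has the form $(u,u',v,v')=(gx,gx',g'x',g'x)$ with $x,x'$ coprime. The number of solutions is thus at most

$$\sum_{x,x'\le2D}\Big(\frac{2D}{\max(x,x')}\Big)^2\in\mathcal O(D^2\log D).$$

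The gap of a random ordered pair therefore has mean multiplicity $\mathcal O(\log n)$. By Markov's inequality $\mu\in\mathcal O(\log n)$, and Theorem 3(i) gives $N_{\rm cl}(\delta)\in\Omega(n^2/(\delta^2\log n))$.

*Local fields.* Up to sign and a global phase, the levels are $\{0,1\}^n$. Hence $D=2^n$ and $\log M\in\mathcal O(n\log(n/\delta))$. A pair of strings that agree in $s$ positions has a gap of multiplicity $2^s$. At least half of all pairs have $s\le n/2$, so $\mu\le2^{n/2}$.

*Local fields with phase flips.* Keep only the typical flip patterns $e$. Their total probability tends to $1$, and each has probability at most $2^{-nh(p)+o(n)}$. For any probe, the resulting subnormalized state $X$ satisfies

$$X\le2^{-nh(p)+o(n)}\sum_{e\in\{0,1\}^n}Z^eU_\theta\psi U_\theta^\dagger Z^e=2^{n(1-h(p))+o(n)}\sigma.$$

Here $\sigma$ is $\psi$ with $A$ completely dephased, which is admissible and independent of $\theta$. The upper bound follows from (S2) and Theorem 1. For the lower bound, apply Corollary 1 to the probe $|+\rangle^{\otimes n}$ and the subfamily $\theta\in\{0,\pi\}^n$, where $\chi=1-h(p)$.

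*Noncommuting fields.* Expand the exponential as $U_\theta=\sum_wc_w(\theta)h_w$, where each $h_w$ is a word in the $h_j$ and hence unitary. Replacing each $\theta_j$ by $b_j$ gives bounds $|c_w(\theta)|\le\bar c_w$ with $\sum_w\bar c_w=e^{b/2}$. The state

$$\sigma=e^{-b/2}\sum_w\bar c_w\,h_w\psi h_w^\dagger$$

is admissible, and Cauchy–Schwarz gives $\rho_\theta\le e^b\sigma$. Hence $K_0\le e^b$. The diamond distance between two signals is at most $\sum_j|\theta_j-\theta_j'|$, so $M\le(2+40b/\delta)^d$. Theorem 1 gives the stated bound.
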